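# Limits of Dynamical Route Coordination by Message Passing on Space-time Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing on space-time networks was proposed by Yeung as a tractable way to coordinate vehicles, and simulations suggested that the short loops of these networks are harmless. We study $M$ vehicles with random trips on a random $K$-regular graph with $N$ nodes. The degree $K\ge3$ and the time period $T\ge2$ are fixed, and waiting and moving cost the same up to small random biases. With probability tending to one, the following statements hold. For $M=N^\beta$, every timetable selected by a fixed point of the message-passing equations wastes polynomially many steps once $\beta>1/2$ for odd $T$, or $\beta>2/3$ for even $T\ge4$. Timetables nevertheless exist up to $M$ of order $N^{q/(q+1)}$, where $q=\min(T,K+1)$, and not beyond. Throughout this range an exactly optimal timetable can be found in polynomial time. For every $T\ge3$, the number of optimally coordinated vehicles can therefore be raised by a power of $N$ over what fixed points achieve, and we identify the best possible exponent.

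## I. Introduction

Vehicles that share a road network must agree on when each of them uses each junction. Yeung [1] formulated this task as a disjoint-path problem with periodic time. The conventional cavity method for it has a cost exponential in the period $T$. He therefore applied the static message-passing algorithm of Ref. [2] to the space-time (ST) network, although this network has many short loops. The two methods agreed numerically at $T=2$, which was taken as evidence that the ST algorithm remains valid for $T>2$. An algorithmically hard phase was predicted beyond a fitted line $M/T\propto(N/\ln N)^{0.786}$.

Existing rigorous results do not decide these claims. Min-sum message passing solves single-commodity flow problems with a unique optimum [3]. In general, its fixed points are known to be optimal against changes supported on trees and single loops [4, 5]. Space-time loops have also been identified as an obstacle to message passing for recurrent epidemics [6]. Disjoint paths between prescribed pairs can be constructed in random graphs and expanders of sufficiently large degree [7, 8], but those constructions are static and do not minimize the total length. We know of no earlier rigorous bound on the ST algorithm in the ensemble where it was tested.

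In this paper, we give such a bound and determine how far any algorithm can go beyond it. We show that ST fixed points mishandle certain encounters of two or three vehicles, even when the roads involved form a tree. We then give an exact polynomial-time algorithm for $M\le N^\beta$ with any fixed $\beta<1$, and locate the point where timetables cease to exist. For $K=3$ the exponents of $M$ are as follows.

| Period $T$ | No ST fixed point is optimal above | Timetables exist, and the optimum is found, up to |
|---|---|---|
| $2$ | no bound claimed | $2/3$ |
| $3$ | $1/2$ | $3/4$ |
| even, $\ge4$ | $2/3$ | $4/5$ |
| odd, $\ge5$ | $1/2$ | $4/5$ |

The results are asymptotic in $N$. The lower bound concerns fixed points, and does not cover decimation or runs stopped before convergence.

## II. Problem formulation

Let $G$ be a uniformly random $K$-regular graph on $N$ nodes, with $K\ge3$ and $T\ge2$ fixed. We write *whp* for "with probability tending to one as $N\to\infty$". Constants may depend on all fixed parameters. We use the lengths

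$$L=\log_{K-1}N,\qquad r=\lceil2\log_{K-1}\ln N\rceil,\qquad \ell=L+7r .$$

A *slot* is a pair $(i,t)$ with $i\in G$ and $t\in\mathbb Z_T$. The ST network has a directed *link* from $(i,t)$ to $(j,t+1)$ whenever $j=i$ or $j$ is adjacent to $i$.

Vehicle $\nu$ has an origin slot $(O_\nu,t_\nu)$ and a destination $D_\nu$, and we call $O_\nu$ and $D_\nu$ its *terminals*. Origin slots are drawn uniformly without replacement. Destinations are independent and uniform.

A *route* is a directed path of slots from the origin slot to its first slot over $D_\nu$. Its *delay* is its number of steps minus the distance between its terminals. A *timetable* consists of slot-disjoint routes, one for each vehicle. A timetable of a subset of the vehicles ignores all the others.

As in Appendix C of Ref. [1] with $w_s=1$, a step from $i$ to $j$ costs $1+\epsilon_{ij}$. We take the biases $\epsilon_{ij}=\epsilon_{ji}$, including the waiting biases $\epsilon_{ii}$, to be independent and uniform on $(0,1/N)$. A timetable is *shortest* if it has the fewest steps, and is a *ground state* if it has the least cost.

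The ST algorithm assigns to each link $e$ a state $\sigma_e\in\{0,1,\dots,M\}$, which names the vehicle on it. Its cost $w_e(\sigma_e)$ is zero when $\sigma_e=0$. The allowed states of the links $\partial u$ at a slot $u$ are as follows. An origin slot emits its own vehicle on one link, unless that vehicle is already at its destination, and carries nothing else. Any other slot is empty or receives one vehicle, which it absorbs at that vehicle's destination and otherwise passes on. Equations (11)–(14) of Ref. [1] are the min-sum recursion

$$E_{u\to e}(s)=w_e(s)+\min_{\substack{\sigma\text{ allowed at }u\\ \sigma_e=s}}\ \sum_{f\in\partial u\setminus e}E_{u_f\to f}(\sigma_f)+\text{const},\tag{1}$$

where $u_f$ is the other end of $f$. A *fixed point* is a solution of Eq. (1) that is infinite only where the constraints force it. These are the entries that become infinite when Eq. (1) is iterated from finite values.

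For a link $e$ with ends $u,v$, define

$$b_e(s)=E_{u\to e}(s)+E_{v\to e}(s)-w_e(s),\qquad b_u(\sigma)=\sum_{f\in\partial u}E_{u_f\to f}(\sigma_f).$$

At a fixed point,

$$b_e(s)=\min\{b_u(\sigma):\sigma\text{ allowed},\ \sigma_e=s\}+\text{const}.\tag{2}$$

We say that a fixed point *selects* a timetable $x$ if $x$ minimizes $b_u$ at every slot. The algorithm outputs the minimizer of each $b_e$. When these minimizers are unique, Eq. (2) shows that an output timetable is selected in our sense. The definition also admits ties that are broken consistently at every slot.

## III. Analysis of the fixed points

A *fork* of vehicle $\nu$ is a route that follows its route $x_\nu$ up to some slot and never meets $x_\nu$ again. The fork *vacates* the rest of $x_\nu$. The next lemma adapts the single-loop argument of Refs. [4, 5]. In part (b), the two forks are allowed to collide with each other.

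**Lemma 1.** *Let $x$ be selected by a fixed point.*

*(a) No vehicle obtains a cheaper route by replacing one segment with a path whose inner slots are unused in $x$.*

*(b) Let $P,Q$ be forks of two vehicles. Suppose that $P$ meets the other routes of $x$ in exactly one slot, which $Q$ vacates. Suppose that $Q$ meets the other routes of $x$ in at most one slot, which $P$ vacates. Then $P$ and $Q$ together cost at least as much as the two routes they replace.*

*Proof.* We build an auxiliary connected graph $\Gamma$ with at most one cycle. In (a), it is the cycle formed by the old and new segments. In (b), take for each vehicle the path formed by its old and new tails, joined at the branching slot. Glue these two paths at the one or two slots named in the statement, and nowhere else. A slot where $P$ and $Q$ collide thus appears twice in $\Gamma$.

Each edge of $\Gamma$ is a link $e$ with a new state $s$: zero on old links, and the vehicle's name on new links. At a vertex $p$ of $\Gamma$, changing $x$ on just the edges incident with $p$ gives an allowed state $\sigma^p$ of its slot $u(p)$.

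Consider the message entries for the states of $x$ and of $\Gamma$. Equation (1) bounds each of them by a sum of others in the same list, so all are finite.

Let a bar denote subtraction of the value at $x$. Since $x$ is selected, Eq. (2) gives $\bar b_{u(p)}(\sigma^p)\ge\bar b_e(s)\ge0$ for every edge at $p$. The definitions of $b_u$ and $b_e$ give

$$\sum_{(e,s)\in\Gamma}\big[w_e(s)-w_e(x_e)\big]=\sum_{p\in\Gamma}\bar b_{u(p)}(\sigma^p)-\sum_{(e,s)\in\Gamma}\bar b_e(s).$$

In a graph with at most one cycle, the edges can be assigned to distinct endpoints. Hence the right side is nonnegative. ∎

We now define an encounter of $m$ vehicles that violates Lemma 1. Each vehicle has a path of length $h=\lfloor L\rfloor-2r$ between its terminals. The paths share only the nodes indicated, so their union is a tree of maximum degree three.

* **Odd $T=2n+1$, with $m=2$.** Vehicle $A$ has the path $a_0,v_0,v_1,\dots,v_n,\dots$ and starts at time $-1$. Vehicle $B$ has the path $b_0,v_n,\dots,v_0,\dots$ and starts at time $-n-1$. We require $\epsilon_{a_0a_0}<\epsilon_{b_0b_0}<\epsilon_{v_iv_i}$ for all $i$.
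* **Even $T\ge4$, with $m=3$.** Vehicles $A$ and $B$ have the paths $a_0,a,z,b,\dots$ and $b_0,b,z,a,\dots$ and start at time $0$. Vehicle $C$ starts at $(z,3)$ and leaves through a third neighbor of $z$. We require the waiting biases at $a_0$ and $b_0$ to be smaller than all other biases within distance three of $z$.

An *ear* of a subgraph is a path or cycle that has its ends, but no other node and no edge, in the subgraph. The vehicles form a *knot* if their tree has no ear of length at most $h+3$ in $G$. The *zone* of the knot consists of the nodes within distance one of the tree.

**Lemma 2.** *A knot has a timetable, and all its shortest timetables stay in its zone. If $x$ is selected by a fixed point, then either its restriction to the knot is not shortest, or another vehicle enters the zone.*

*Proof.* A route with delay at most three can leave the tree only by stepping to a neighbor and returning along the same edge. Such routes stay in the zone, and we may argue as on a tree. In each case we find the shortest timetables. We then assume that $x$ restricts to one of them with no other vehicle in the zone, and contradict Lemma 1.

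*Odd $T$.* Without delay, $A$ uses $(v_i,i)$ and $B$ uses $(v_i,-i)$. They collide only at $(v_0,0)$. If $B$ waits once at $b_0$, it uses $(v_i,1-i)$. There is then no collision, since $2i\not\equiv1\pmod T$ for $0\le i\le n$.

A shortest timetable therefore has exactly one wait, made before $v_0$. If $A$ makes it, the vehicles collide at $v_n$, since $n+1\equiv-n$. So $B$ waits, at $b_0$ or at some $v_j$. By Lemma 1(a) it waits at $b_0$.

Let $P$ be the undelayed route of $B$, and let $Q$ be the route of $A$ with one wait at $a_0$. Both are forks at the origin. Route $P$ meets $x_A$ only at $(v_0,0)$, and $Q$ meets $x_B$ only at $(v_0,1)$. The cost changes by $\epsilon_{a_0a_0}-\epsilon_{b_0b_0}<0$, contradicting Lemma 1(b).

*Even $T$.* Let $B$ wait three times at $b_0$, with $A$ and $C$ undelayed. Then $A$ passes $a,z,b$ at times $1,2,3$, and $B$ passes them at times $6,5,4$. This is a timetable with total delay three.

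Consider any timetable with total delay at most three. Let $A$ and $B$ first reach $z$ after $2+\alpha_A$ and $2+\alpha_B$ steps. The numbers $\alpha_A,\alpha_B$ are distinct, and neither equals one, because $C$ holds $(z,3)$. By symmetry, $\alpha_A=0$ and $\alpha_B\in\{2,3\}$.

If $\alpha_B=2$, then $B$ holds $(b,3)$ and $A$ has delay at most one. So $A$ must move from $(z,2)$ to $(z,3)$ or $(b,3)$, and both are taken. Hence $\alpha_B=3$, and there is no other delay.

Suppose that $B$ does not spend its first three steps waiting at $b_0$. Compare it with the route that does, between the slot where the two first separate and the slot where they next meet. The waiting segment has the same number of steps, has unused inner slots, and is cheaper. Lemma 1(a) excludes this.

Now let $P$ be the undelayed route of $B$. It meets the other routes only at $(z,2)$. Let $Q$ be the route of $A$ with two waits at $a_0$. It passes $a,z,b$ at times $3,4,5$ and meets neither $x_B$ nor $x_C$. Both are forks because $T\ge4$. The cost changes by $-1+O(1/N)$, contradicting Lemma 1(b). ∎

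In both cases $P$ and $Q$ collide, so the apparent saving cannot be realized. The ST equations do not detect the collision.

## IV. Optimization algorithm

An *optimum* of a set of vehicles routes as many of them as possible, and has the least cost subject to this. It is a ground state whenever a timetable exists. We use the independence detection scheme of Standley [9]:

1. Put each vehicle in its own group, and compute an optimum of each group.
2. While the optima of two groups visit a common node of $G$, merge the groups and compute an optimum of their union.

The final union is a global optimum, because any competitor restricts to a competitor for each group. We must show that the groups stay small. The difficulty is that an optimum might contain a long detour made for the benefit of other vehicles, and such detours could trigger further mergers.

To control detours, we define a *web* on a set of vehicles to be a subgraph of $G$ built by the following operations.

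* **W1.** The terminals of one vehicle, with no edges, form a web on that vehicle.
* **W2.** Add an ear of length at most $\ell$.
* **W3.** Add a non-backtracking walk of length at most $8r$ that starts in the web.
* **W4.** Take the union of two webs that share a node and belong to disjoint sets of vehicles.

A *$k$-web* uses at most $k$ operations. The next two lemmas are proved in Appendices B and D.

**Lemma 3.** *For fixed $j,k$ and $\delta>0$, whp at most $M^jN^{1-j+\delta}$ sets of $j$ vehicles carry a $k$-web.*

**Lemma 4.** *There is a constant $R$, and for each $k$ a constant $k'$, such that whp the following holds. If a set $S$ carries a $k$-web, then every shortest timetable of any subset of $S$ stays within distance $R$ of some $k'$-web on $S$. In particular, it has $O(\ln N)$ steps.*

**Theorem 1.** *Fix $K\ge3$, $T\ge2$ and $\beta<1$, and let $M\le N^\beta$. Whp no group has more than $m_0=\lfloor1/(1-\beta)\rfloor$ vehicles, and the algorithm finds a global optimum in time $N^{O(1)}$. The exponent depends on $K$, $T$ and $\beta$.*

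*Proof.* We show by induction that a group of size $j$ carries a $k_j$-web, with $k_j$ constant. This holds for single vehicles.

Suppose that it holds for two groups that merge. A timetable with $O(\ln N)$ steps has total bias below one, so each group's optimum is a shortest timetable of the vehicles it routes. By Lemma 4, the groups carry webs within distance $2R$ of each other. Operations W3 and W4 join these webs.

The first group with more than $m_0$ vehicles would have size $j\le2m_0$. For such $j$ we have $j\beta+1-j<0$, so Lemma 3 excludes it.

By Lemma 4, each optimum is therefore found by examining all timetables with $O(\ln N)$ steps for at most $m_0$ vehicles. There are $N^{O(1)}$ of these, and fewer than $M$ mergers. ∎

## V. Results

We first determine the limit that applies to every algorithm.

**Theorem 2.** *Fix $K\ge3$ and $T\ge2$, and let $q=\min(T,K+1)$. If $M/N^{q/(q+1)}\to0$, then whp a timetable exists. If $M/N^{q/(q+1)}\to\infty$, then whp none exists.*

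*Proof.* In the first case, Appendix E shows that whp every set of at most $q+1$ vehicles has a timetable. Theorem 1 with $\beta=q/(q+1)$ has $m_0=q+1$, so the algorithm routes all vehicles.

In the second case we may assume $M=o(N)$, since deleting vehicles preserves solvability. There are two obstructions. One is a set of $T+1$ vehicles with the same destination. The other is a vehicle with $O_\nu\ne D_\nu$ whose $K+1$ possible next slots are all origins. At least one of these involves $q+1$ vehicles, and it occurs for a given tuple with probability $\Theta(N^{-q})$. Its expected count diverges, so it occurs whp by the second-moment estimate in Appendix F. ∎

Theorems 1 and 2 show that the fitted exponent $0.786$ of Ref. [1] cannot describe the onset of unsolvability or of computational hardness in this ensemble at large $N$. We now show that the ST algorithm stops well short of the true threshold.

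**Theorem 3.** *Fix $K\ge3$ and $T\ge3$. Let $m=2$ for odd $T$ and $m=3$ for even $T$. Let $M=\lfloor N^\beta\rfloor$, where*

$$\frac{m-1}{m}<\beta<\frac q{q+1},\qquad\text{and put }\ \lambda=m\beta-m+1>0 .$$

*For every $\delta>0$, whp timetables exist, but every timetable selected by an ST fixed point has at least $N^{\lambda-\delta}$ more steps than a shortest one.*

The range of $\beta$ is nonempty, since $q\ge3$.

*Proof.* Existence follows from Theorem 2. By Appendix F, whp there are at least $N^{\lambda-o(1)}$ knots. The tree of each is a web built by boundedly many operations.

Fix a large constant $k$. Call a knot *isolated* if its vehicles are not a proper subset of a set of at most $2m_0$ vehicles that carries a $k$-web. By Lemma 3, at most $N^{\lambda-(1-\beta)+o(1)}$ knots are not isolated. Hence the number $Z$ of isolated knots is at least $N^{\lambda-o(1)}$.

Isolated knots have disjoint vehicle sets and disjoint zones. Otherwise a vehicle outside one of them would have its path within distance two of that knot's tree, and W3 and W4 would enlarge the web.

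Remove the isolated knots and run the algorithm of Sec. IV on the remaining vehicles. By Lemma 4 and isolation, *every* shortest timetable of a resulting group avoids all $Z$ zones. The group optima and shortest timetables of the knots therefore combine into a timetable. It follows that the minimum number of steps is the sum of the minima for the groups and the knots.

Let $x$ be selected by a fixed point and have $\Delta$ steps more than the minimum. Then $\Delta$ is a sum of nonnegative integer excesses, one for each group and each isolated knot. By Lemma 2, each of these knots has positive excess or is entered by another vehicle. A group or knot with zero excess enters no foreign zone. One with excess $d\ge1$ has $O(\ln N)+d$ steps, so it enters $O(d\ln N)$ zones. Thus $Z=O(\Delta\ln N)$. ∎

The excess guaranteed by Theorem 3 is a vanishing fraction of the total travel time, most of which is free-flow time. For odd $T$ it is comparable with the part that coordination controls. Lemma 3 allows at most $N^{2\beta-1+o(1)}$ groups with more than one vehicle, so the whole delay of the ground state is at most $N^{2\beta-1+o(1)}$. A selected timetable wastes at least this much again, up to a factor $N^{o(1)}$. For $\beta<1/2$ there are no mergers at all, so for odd $T$ the failure begins at the exponent where coordination is first needed.

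## VI. Summary

On random regular graphs with random trips, the loops of the space-time network prevent ST fixed points from being optimal for every period $T\ge3$. This happens above the exponent $1/2$ for odd periods and $2/3$ for even periods. The period $T=2$, at which the algorithm was compared with the cavity method, is the only one to which our obstructions do not apply. Exact polynomial-time coordination is possible up to the exponent $q/(q+1)$, and no algorithm can route all vehicles beyond it. We have not shown that the ST algorithm converges below the exponents $1/2$ and $2/3$, and the performance of its decimated version remains open.

## Appendix A: Properties of the random graph

We use the configuration model, which gives a simple graph with probability bounded away from zero [10]. For a graph $F$ with $v$ nodes and $e$ edges, put

$$\psi(F)=v-e+e/L .$$

Suppose that $e=O(\ln N)$ and that all but $O(1)$ nodes of $F$ have degree two. The expected number of embeddings of $F$ in $G$ is then

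$$O\!\left(N^v\,[K(K-1)]^e\,(KN)^{-e}\right)=O\big(N^{\psi(F)}\big).\tag{A1}$$

For $v=O(\ln N)$ and fixed $j$, the expected number of $v$-sets that span at least $v+j$ edges is at most $c^{v+j}(v/N)^j$, where $c=c(K)$. Hence for every $C$ there is a $C'$ such that whp

$$\text{every subgraph with }e\le C\ln N\text{ has }e-v\le C'.\tag{A2}$$

For a directed edge $(p,v)$, the *cone* of depth $d$ with root $v$ consists of the non-backtracking walks of length at most $d$ from $v$ whose first step is not to $p$. It is a *tree* if these walks end at distinct nodes, all different from $p$. The next lemma uses the usual exploration argument for distances in random regular graphs [11].

**Lemma 5.** *Whp the following holds. Take boundedly many pairs of cones of depth $2r$, all disjoint trees, and a set $X$ of $O(\ln N)$ nodes outside them. Then the paired roots can be joined by disjoint paths of length at most $L+6r+3$ that avoid $X$.*

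*Proof.* Fix two directed edges, expose their cones, and suppose that these are disjoint trees. Pair the $(K-1)^{2r}=\Theta(\ln^4N)$ leaves of one with those of the other. Grow breadth-first trees from all leaves simultaneously to depth $\lceil L/2\rceil+r$. Discard every edge that leads to a node already seen.

Up to depth $L/4$ we expose $N^{1/4+o(1)}$ edges. With probability $1-O(N^{-3})$, at most six are discarded, and we abandon the $O(1)$ affected trees. Afterwards we expose $N^{1/2+o(1)}$ edges, and with the same probability at most $N^{1/8}$ are discarded. Each of these removes an $O(N^{-1/4})$ fraction of at most two trees.

Every remaining tree thus ends with $\Omega(\sqrt N\ln^2N)$ unexposed half-edges. Two paired trees fail to be joined by an edge with probability $e^{-\Omega(\ln^4N)}$.

A union bound over the $O(N^2)$ choices now gives $\Omega(\ln^4N)$ root-to-root paths of the stated length for every pair of disjoint tree cones. A node outside the two cones lies on at most one of these paths. A cone node of depth greater than $r$ lies on $O(\ln^2N)$ of them.

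Choose paths for the given pairs in turn. Avoid $X$, the nodes of depth at most $r$ in all other cones, and the earlier paths. This excludes only $O(\ln^3N)$ candidates. ∎

## Appendix B: The number of webs

We prove Lemma 3. We claim that a $k$-web $F$ on $j$ vehicles satisfies

$$\psi(F)-\psi(J)\le j+1-\mathbf 1[J\ne\emptyset]+o(1)\qquad\text{for every subgraph }J\subseteq F.\tag{B1}$$

This is clear for W1. For $F\subseteq F'$ and $J\subseteq F'$, counting nodes and edges gives

$$\psi(F')-\psi(J)=[\psi(F')-\psi(F\cup J)]+[\psi(F)-\psi(F\cap J)].$$

For W2 and W3 it suffices to bound the first bracket by $o(1)$, and by $-1+o(1)$ when $J$ is nonempty and disjoint from $F$.

For W2, the graph $F'$ arises from $F\cup J$ by adding ears of total length at most $\ell=(1+o(1))L$. An ear of length $d$ contributes $d/L-1$. If $J$ is nonempty and disjoint from $F$, there are at least two such ears.

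For W3, add the edges in their order along the walk. Each new edge adds at most one node, and there are $o(L)$ edges. If $J$ is nonempty and disjoint from $F$, the edge that first reaches $J$ adds no node.

For W4, let $F'=F_1\cup F_2$, labeled so that $J$ meets $F_1$ if it is nonempty. Then

$$\psi(F')-\psi(J)=[\psi(F_1)-\psi(F_1\cap J)]+[\psi(F_2)-\psi(F_2\cap(F_1\cup J))].$$

The last intersection is nonempty, so (B1) follows by induction.

A $k$-web has $O(\ln N)$ edges, $O(1)$ components and $O(1)$ nodes of degree at most one. On the event (A2), it also has $O(1)$ nodes of degree above two. There are thus $(\ln N)^{O(1)}$ possible shapes with marked terminals.

By (A1) and (B1), each shape has at most $N^{j+1+o(1)}$ embeddings in expectation. A given tuple of vehicles has its terminals at the marked nodes with probability $O(N^{-2j})$. Markov's inequality completes the proof. ∎

## Appendix C: Rearranging traffic inside a cone

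Consider a tree cone of depth $2T$ at the edge $(p,v)$. Let $\mathcal A\subseteq\mathbb Z_T$ be times at which a vehicle arrives at $v$ from $p$. Let $\mathcal D$ be times at which a vehicle is at $v$ and departs for $p$. Assume that these crossings use distinct slots at $p$, that is,

$$s\in\mathcal D\ \Longrightarrow\ s+2\notin\mathcal A .\tag{C1}$$

Some arrivals are matched with departures. Each time in $\mathcal A\cap\mathcal D$ is matched with itself.

**Lemma 6.** *There are slot-disjoint paths in the cone that join every matched arrival to its departure, lead every unmatched arrival to a private node, and lead to every unmatched departure from a private node. Here a node is private if its subcone contains no used slot other than the end of that path.*

*Proof.* Call the times outside $\mathcal A\cap\mathcal D$ *active*. An *item* is a matched pair of active times or an unmatched time. There are at most $T$ items. We pass them to two children of $v$.

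An active arrival $t$ uses time $t+1$ at its child, and an active departure $s$ uses time $s-1$. They *conflict* if $s=t+2$ and they belong to different items. The conflict graph on the items consists of paths and cycles.

Assign the items to the two children so that conflicting times go to different children. This requires splitting one matched pair in each odd cycle, with its arrival sent to one child and its departure taken from the other. That vehicle must pass between the children through a free slot of $v$, which we find as follows.

Take a conflict $(t,t+2)$ of the odd cycle. Follow the times $t+2,t+4,\dots$ up to the next active arrival, and let $s-2$ be the last element of $\mathcal D$ before it. By (C1), $s\notin\mathcal A$. By the choice of $s$, neither $s$ nor $s+2$ lies in $\mathcal D$. Also, $s-2$ is not an active arrival.

So $(v,s)$ is free, and no item uses time $s-1$ or $s+1$ at a child. Different odd cycles give different values of $s$. No two of these differ by two, since $s-2\in\mathcal D$ and $s\notin\mathcal D$. Each child therefore inherits an instance satisfying the hypotheses of the lemma.

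If there are at least two items, each child can be given fewer items than $v$ had. An odd cycle of $2i+1\ge3$ items gives $i+1$ to each child, and any other component with a conflict is properly divided. If there is no conflict, we divide the items arbitrarily.

After at most $T-1$ levels, each instance has at most one item. An unmatched time descends one more level to a private node. A matched pair descends while its time gap decreases by two per level. It turns around when the gap is zero, or waits once when the gap is one. ∎

## Appendix D: The location of shortest timetables

We prove Lemma 4. Let $C_0$ be the number of slots over a tree cone of depth $2T$, and put $R=C_0+1$. Let $x$ be the given shortest timetable and $F$ the given web.

Call $F$ *closed* if it contains every non-backtracking walk of length at most $8r$ with both ends in $F$. Adding a missing walk is an operation W3 and raises $e-v$. By (A2), boundedly many additions make $F$ closed.

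An *exit* is an edge $(p,v)$ outside $F$ with $p\in F$. When $F$ is closed, the exits have cones of depth $3r$ that are trees, disjoint from $F$ and from each other.

An *excursion* is a maximal part of a route outside $F$, together with its first and last steps through exits. If a route enters $F$ and immediately steps back through the same exit, we regard the two excursions as one. An excursion is *transit* if its first and last exits differ. A transit excursion contains an ear of $F$ no longer than itself.

We construct another timetable $y$ in three steps.

1. For each vehicle with a transit excursion, delete its route between the first step of its first transit excursion and the last step of its last one. This leaves two loose ends. Every remaining excursion returns through the exit where it began.
2. Consider each exit that has a loose end, or a remaining excursion that reaches depth $R$. Delete the interiors of its excursions and rebuild them by Lemma 6, with the loose ends as the unmatched times. Condition (C1) holds because we merged excursions. An arrival and a departure that share a slot of $v$ are the ends of one excursion.
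3. The loose ends now lie at private nodes with unused cones of depth $2r$. Join them by Lemma 5, avoiding $F$ and the other nodes in use. Wait fewer than $T$ steps at the last node of each joining path to match the required time.

Apart from boundedly many joining paths, $y$ stays within distance $R$ of $F$. So $y$ has $O(\ln N)$ steps, and hence so does $x$.

Suppose that every transit excursion is longer than $\ell=L+7r$. A vehicle treated in step 1 loses more than $\ell-2$ steps. Its joining path and the cones at its two loose ends add at most $L+6r+3+T+2C_0$ steps, which is fewer for large $N$. Every other rebuilt cone loses at least $R$ steps and gains at most $C_0$. As $x$ is shortest, nothing can have been changed, so $x$ stays within distance $R$ of $F$.

Otherwise $x$ contains an ear of length at most $\ell$. Add it by W2, close the web again, and repeat. All these ears lie among the $O(\ln N)$ edges used by $x$, each closing walk has $o(\ln N)$ edges, and every addition raises $e-v$. By (A2), the process stops after boundedly many additions. ∎

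## Appendix E: Separating nearby terminals

A *stub* is a short path of slots leading from an origin slot, or into a destination. Its other end must be the root of a cone that contains no other slot of any stub. We require the stubs to be slot-disjoint and their cones to be disjoint. Terminals are counted with multiplicity.

**At most $q$ terminals on the $K$-regular tree have stubs.** Since $q\le T$, we can give the destinations arrival times so that all terminals occupy distinct slots. Let $Y$ be the subtree spanned by the terminals.

A node with $n$ terminals has at most $K+1-n$ neighbors in $Y$, and so at least $n-1$ outside $Y$. If every such node has at least $n$ neighbors outside $Y$, give each terminal one of them.

Otherwise some node $v$ has exactly $n-1$. Each branch of $Y$ at $v$ then contains just one terminal, at a leaf of $Y$. Give these terminals one-step stubs. Give $n-1$ of the terminals at $v$ two-step stubs into the branches outside $Y$. Now each neighbor $i$ of $v$ has at most one used slot, and has a child with an untouched cone.

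By time reversal, assume that the last terminal is an origin at $(v,t)$. If some slot $(i,t+1)$ is free, go through it to that child. If all $K$ are used, then $(v,t+1)$ is free, since a terminal there would use a second slot at some neighbor. In that case wait once and go through any $(i,t+2)$.

**So do $q+1$ terminals of diameter greater than $50(q+1)$.** The tree $Y$ then contains a path of length 20 with no terminal or branch node in its interior. This path separates the terminals into two sets of size at most $q$, which we treat separately. At most one cone of each set contains the half-tree on the other side of the middle of the path. Extend that stub by one step to a child that does not lead there.

Now let $M=o(N^{q/(q+1)})$. For any constant $C$, first-moment bounds show that whp:

* no terminal is within distance $Cr$ of a cycle of length at most $Cr$;
* no $q+2$ terminals have diameter at most $Cr$;
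* no $q+1$ terminals have diameter at most $50(q+1)$.

The expected numbers of violations are at most $MN^{-1+o(1)}$, $M^{q+2}N^{-q-1+o(1)}$ and $O(M^{q+1}N^{-q})$, respectively.

Take any set of at most $q+1$ vehicles, and cluster its terminals by joining those within distance $6r$. For large $C$, each cluster has at most $q+1$ terminals, and the $3r$-neighborhoods of the clusters are disjoint trees. All terminals therefore have stubs, with disjoint tree cones of depth $2r$.

Join the stubs by Lemma 5 and match the times by waiting. Stop each route when it first reaches its destination. This gives a timetable. ∎

## Appendix F: The number of knots

We first record the second-moment estimate. Let $M=o(N)$, and let $X$ count tuples of a fixed number of vehicles that have some property. Suppose that the property forces one terminal of each vehicle into a common ball of bounded radius.

Two disjoint tuples have the property with joint probability at most $1+O(1/N)$ times the product of their probabilities. For overlapping tuples, each additional vehicle contributes a factor $O(M/N)$. Hence

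$$\operatorname{Var}X=O(\mathbb EX)+O\big((\mathbb EX)^2/N\big),$$

and $X\sim\mathbb EX$ whp whenever $\mathbb EX\to\infty$.

The tree of a knot has $mh-O(1)$ edges. It therefore has $\Theta(N(K-1)^{mh})$ locally injective maps into $G$. Exposing a map edge by edge shows that the expected fraction of non-injective maps is $O(\ln^2N/N)$. By (A1), the expected fraction with an ear of length at most $h+3$ is $O(h^2(K-1)^h/N)=O(\ln^{-2}N)$. So whp almost all maps have neither defect.

The bias condition has probability bounded away from zero and depends only on a bounded neighborhood of the junction. By Chebyshev's inequality, whp it holds for a positive fraction of these maps.

Distinct valid maps give distinct ordered lists of terminals, since each path is the unique shortest path between its ends. Given such a graph and biases, an ordered $m$-tuple of vehicles thus forms a knot with probability

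$$\Omega\big(N(K-1)^{mh}N^{-2m}\big)=N^{1-m-o(1)} .$$

The origins of a knot lie in a ball of bounded radius, so the second-moment estimate applies. Whp there are at least $M^mN^{1-m-o(1)}=N^{\lambda-o(1)}$ knots. ∎
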